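# Faster than Root-n: The Index of a Bayesian Single Index Model with an Ornstein–Uhlenbeck Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Ornstein–Uhlenbeck prior on the link of a single index model is chosen for computational convenience, but it also asserts that the link is nowhere differentiable. We ask how precisely the index vector is learned when this assertion is correct. We assume a link drawn from the prior, bounded covariates with a regular density, and Gaussian errors with a known, bounded standard deviation $\sigma_n$. The posterior of the index then contracts at the exact rate $\sigma_n^{3/2}n^{-3/4}$ for $\sigma_n\gtrsim n^{-1/2}$, at rate $\sigma_n/n$ for $n^{-1}\lesssim\sigma_n\lesssim n^{-1/2}$, and at rate $n^{-2}$ for $\sigma_n\lesssim n^{-1}$. When $n\sigma_n\to\infty$, we prove a Bernstein–von Mises theorem with an explicit information matrix. Credible intervals then have asymptotically nominal frequentist coverage, uniformly over a set of links whose prior probability tends to one. When $n\sigma_n$ has a finite limit, the limiting posterior is not Gaussian and is generated by a Poisson process of nearly tied projections. The noiseless case describes the full conditional of the index used in posterior sampling.

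**MSC 2010 subject classifications:** Primary 62G20, 62F15; secondary 62G08, 60G55.

**Keywords:** Bernstein–von Mises theorem, Gaussian process, local asymptotic normality, Poisson limit, random continued fraction.

## 1 Introduction

In the Single Index Model (SIM), a response $Y$ depends on covariates $X\in\mathbb R^p$ through $E[Y\mid X]=f(\alpha^{\mathrm T}X)$. The unit vector $\alpha$ is usually the quantity reported in applications. Dhara et al. (2020) give the link $f$ an Ornstein–Uhlenbeck (OU) prior, whose tridiagonal precision matrix makes computation cheap. They study contraction for the regression function and propose a parametric rate for $\alpha$ as the next step. However, the classical information about $\alpha$ involves $f'$, and an OU path has no derivative. What does the posterior learn about $\alpha$ when the prior is right?

Frequentist theory for the index centers on root-$n$ estimation with differentiable links. It includes kernel M-estimation (Ichimura, 1993; Härdle et al., 1993), iterated average derivatives (Hristache et al., 2001) and smoothing splines (Kuchibhotla and Patra, 2020). For Gaussian process priors, Choi et al. (2011) prove consistency, and Gramacy and Lian (2012) use the model to emulate computer experiments, where noise is small or absent. General semiparametric Bernstein–von Mises theorems (Bickel and Kleijn, 2012; Castillo, 2012) expand the likelihood around an efficient score, which here would again require $f'$. We know of no limit law for the index with an OU link.

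The closest earlier work concerns a different model. Koike (2018) studies the lag between two correlated Brownian motions observed with noise on a regular grid. He obtains local asymptotic normality (LAN) at rate $\sigma_n^{3/2}n^{-3/4}$ when $n\sigma_n^2\to\infty$. For smaller noise his rate stays at $n^{-3/2}$ and LAN fails. Our first rate has the same origin as his, and we bound the kink of the covariance function in Frobenius norm as he does. In a SIM, however, the locations are irregular and each one moves by its own random amount. As a result, LAN persists whenever $n\sigma_n\to\infty$, two further rates appear, and the final limit is of Poisson type. McKeague and Sen (2010) also show that roughness speeds up the estimation of a location, in a model where the rough paths are observed.

In Section 2, we describe the model and assumptions. Section 3 gives the limiting posterior at every bounded noise level. In Section 4, we draw a consequence for posterior sampling, and Section 5 discusses what remains open. The proofs are in the Supplementary Material.

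## 2 Bayesian Model for SIM

The data $D_n=\{(X_i,Y_i):i\le n\}$ follow

$$Y_i=f(\alpha^{\mathrm T}X_i)+\sigma_n\epsilon_i,\qquad \alpha\in\mathbb S^+_{p-1}=\{\alpha:|\alpha|=1,\ \alpha_1>0\}.\tag{2.1}$$

Here $p\ge2$ is fixed, the $X_i$ are i.i.d., and the $\epsilon_i$ are standard normal, independent of each other and of $(X_i)$ and $f$. The noise level $\sigma_n\in[0,\bar\sigma]$ is known, and we take $\bar\sigma\ge1$.

As in Dhara et al. (2020), the prior on $f$ is centered Gaussian with covariance $e^{-\kappa|s-t|}$, and $\kappa$ has a prior on a fixed finite grid in $(0,\infty)$. The index has an independent prior $\Pi_\alpha$. After integrating out $f$,

$$\mathbf Y\mid \mathbf X,\alpha,\kappa\sim \mathrm N(0,K_\alpha+\sigma_n^2I),\qquad (K_\alpha)_{ij}=e^{-\kappa|\alpha^{\mathrm T}(X_i-X_j)|}.\tag{2.2}$$

From now on, $\kappa$ is a fixed grid value with positive prior mass, and $\kappa'$ is a generic grid value. We write $P_\alpha$ for the law of the data when $f$ is drawn from the OU process with parameter $\kappa$. Probability statements refer to $P=P_{\alpha_0}$ for a fixed $\alpha_0\in\mathbb S^+_{p-1}$.

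Let $d=p-1$, and let the columns of the $p\times d$ matrix $U$ be an orthonormal basis of $\alpha_0^\perp$. In place of polar angles we use $\theta=U^{\mathrm T}\alpha$. On $\mathbb S^+_{p-1}$ we have $|\theta|\asymp|\alpha-\alpha_0|$, and small values of $\theta$ correspond to $\alpha(\theta)=\sqrt{1-|\theta|^2}\,\alpha_0+U\theta$. Put

$$Z=\alpha_0^{\mathrm T}X,\qquad W=U^{\mathrm T}X,\qquad m(z)=E[W\mid Z=z],\qquad V(z)=\operatorname{Cov}(W\mid Z=z),$$

and let $\rho$ be the density of $Z$. We make three assumptions.

- **(A1)** $X$ has a bounded density with bounded support, and this density is bounded away from zero on some ball.
- **(A2)** $m$ has a Lipschitz version on $\mathbb R$.
- **(A3)** $\Pi_\alpha$ has a density that is continuous and positive at $\alpha_0$.

For $X$ uniform on $[0,1]^p$, (A1) and (A2) hold at every $\alpha_0$, because $m$ is then bounded, continuous and piecewise rational on the range of $Z$.

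## 3 Theoretical Results

Define

$$r(n,\sigma)=\frac{\sigma}{n}(1+n\sigma^2)^{1/4},\qquad H_\tau(a,b)=\frac{ab}{\tau+a+b}+\frac{\tau(a-b)^2}{2(\tau+a+b)^2}.\tag{3.1}$$

For $\nu>0$, let $j_0(\nu)=\kappa\nu$ and $j_\infty(\nu)=\sqrt{2\kappa^3\nu}$. For $0<\lambda<\infty$, let $\tau=\sqrt{2\kappa/\lambda}$ and

$$j_\lambda(\nu)=(2\kappa)^{3/2}(1+\lambda^{-1})^{1/2}\,E\,H_\tau(a,b).$$

Here $a$ and $b$ are independent copies of the continued fraction

$$\cfrac{1}{t_1+\cfrac{1}{\tau+\cfrac{1}{t_2+\cfrac{1}{\tau+\cdots}}}},\qquad t_k\ \text{i.i.d. exponential with mean }\tau/\nu.\tag{3.2}$$

**Theorem 1.** *Assume (A1)–(A3), $n\sigma_n\to\infty$ and $n\sigma_n^2\to\lambda\in[0,\infty]$. Let $r_n=r(n,\sigma_n)$. The matrix $\mathcal I=E[j_\lambda(\rho(Z))V(Z)]$ is finite and positive definite, and there are random vectors $S_n$ with the following properties.*

1. *For each $u\in\mathbb R^d$, $\ \log(dP_{\alpha(r_nu)}/dP)=u^{\mathrm T}S_n-\tfrac12u^{\mathrm T}\mathcal Iu+o_P(1)$.*
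2. *The conditional law of $S_n$ given $f$ converges weakly, in probability, to $\mathrm N(0,\mathcal I)$.*
3. *The total variation distance between the posterior law of $\theta/r_n$ and $\mathrm N(\mathcal I^{-1}S_n,\mathcal I^{-1})$ tends to zero in probability.*

For smaller noise, let $q(s,w)$ be the density of $(Z_2-Z_1,W_2-W_1)$. It is continuous, being the autocorrelation of a square-integrable function. Let $\{(s_k,w_k)\}$ be a Poisson process on $(0,\infty)\times\mathbb R^d$ with intensity $q(0,w)\,ds\,dw$, ordered by $s_k$, and let $\eta_k$ be independent standard normal marks. For $\varsigma\ge0$, put $v_k(u)=\kappa|s_k+u^{\mathrm T}w_k|+\varsigma^2$ and

$$L(u)=\prod_{k\ge1}\Big(\frac{v_k(0)}{v_k(u)}\Big)^{1/2}\exp\Big\{\frac{\eta_k^2}{2}\Big(1-\frac{v_k(0)}{v_k(u)}\Big)\Big\}.\tag{3.3}$$

A factor with $v_k(u)=0$ is read as zero.

**Theorem 2.** *Assume (A1)–(A3) and $n\sigma_n\to\varsigma\in[0,\infty)$, where $\sigma_n=0$ is allowed. Almost surely, $L$ is continuous and $0<\int L<\infty$. For any finitely many bounded Borel functions $\psi_l$, jointly in distribution,*

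$$E[\psi_l(n^2\theta)\mid D_n]\ \Longrightarrow\ \frac{\int\psi_l(u)L(u)\,du}{\int L(u)\,du}.$$

*Moreover, $P_{\alpha(u/n^2)}$ is contiguous to $P$ for every $u$.*

Every sequence $\sigma_n\in[0,\bar\sigma]$ has a subsequence covered by one of these theorems. The exact contraction rate is therefore $r(n,\sigma_n\vee n^{-1})$. Apart from the transition at $0<\lambda<\infty$, the results read as follows.

| Noise level | Scale of $\theta$ | Limiting posterior |
|---|---|---|
| $\sigma_n\gg n^{-1/2}$ | $\sigma_n^{3/2}n^{-3/4}$ | normal, precision $\sqrt2\,\kappa^{3/2}E[\rho(Z)^{1/2}V(Z)]$ |
| $n^{-1}\ll\sigma_n\ll n^{-1/2}$ | $\sigma_n/n$ | normal, precision $\kappa E[\rho(Z)V(Z)]$ |
| $n\sigma_n\to\varsigma<\infty$ | $n^{-2}$ | density proportional to (3.3) |

These rates cannot be improved in the experiment $(P_\alpha)$. For Theorem 1, this follows from LAN and the local asymptotic minimax theorem (Ibragimov and Has'minskii, 1981, Chapter II). For Theorem 2, it follows from contiguity.

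The three regimes have a simple informal explanation. In the first, the data resolve $f$ down to the length $h\asymp\sigma_n/\sqrt n$. At this resolution the squared slope of $f$ is of order $1/h$, so the information is of order $n/(\sigma_n^2h)$. In the second, the information comes from the roughly $n^2\sigma_n^2$ pairs whose projections are within $\sigma_n^2$ of each other. In the third, only a bounded number of pairs are that close, and no central limit effect remains. When $\varsigma=0$, the limiting density vanishes on every hyperplane $s_k+u^{\mathrm T}w_k=0$, where two observations exchange their order.

The conditioning in part 2 of Theorem 1 gives a frequentist statement in which the link is held fixed.

**Corollary 1.** *Under the assumptions of Theorem 1, there are sets $\mathcal F_n$ of links, depending on $\alpha_0$, whose probability under the OU law with parameter $\kappa$ tends to one and which have the following property. Let $U^{\mathrm T}e\ne0$, and let the data follow (2.1) with index $\alpha_0$ and a nonrandom link $f_0\in\mathcal F_n$. Uniformly in $f_0$, the posterior median of $e^{\mathrm T}(\alpha-\alpha_0)/r_n$ converges in law to $\mathrm N(0,e^{\mathrm T}U\mathcal I^{-1}U^{\mathrm T}e)$, and equal-tailed credible intervals for $e^{\mathrm T}\alpha$ have asymptotically nominal coverage.*

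## 4 Sampling from the Posterior Distribution

Let $\mathbf f=(f(\alpha^{\mathrm T}X_i))_{i\le n}$. The full conditional of the index given $(\mathbf f,\kappa,D_n)$, equation (3.5) of Dhara et al. (2020), is the posterior in the noiseless model with responses $\mathbf f$. Theorem 2 therefore quantifies the strong dependence between the index and $\mathbf f$ that those authors report. Roberts and Stramer (2001) describe a related degeneracy for diffusions.

**Corollary 2.** *Let all parameters be drawn from the prior, and let (A1)–(A3) hold at $\Pi_\alpha$-almost every $\alpha_0$. Start from a posterior draw $(\alpha,\kappa,\mathbf f)$. Let $\alpha'$ result from any update that keeps $(\kappa,\mathbf f)$ fixed and leaves the full conditional of the index invariant. Then $|\alpha'-\alpha|=O_P(n^{-2})$.*

For fixed $\sigma>0$, the marginal posterior has width $n^{-3/4}$. One such update thus covers a fraction $O_P(n^{-5/4})$ of that width, however its proposal is tuned. This supports updating the index and $\mathbf f$ together, as in Algorithm 1 of Dhara et al. (2020), to which the corollary does not apply.

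## 5 Conclusion

For links typical of the OU prior, the index is learned at rate $n^{-3/4}$ under fixed noise, and at rate $n^{-2}$ without noise. All three regimes arise at ordinary sample sizes. For instance, $n=100$ with $\sigma=0.5$, $0.1$ and $0.01$ gives $n\sigma^2=25$, $n\sigma^2=1$ and $n\sigma=1$, respectively.

Our results do not cover a fixed smooth link, which is atypical for this prior. They also require a known noise level, a grid containing the true $\kappa$, and complete covariates. Coverage in the regime of Theorem 2 and the extension to other Matérn kernels remain open.

## Supplementary Material

Constants $c,C>0$ may change from line to line. We write $\sigma=\sigma_n$, $r=r(n,\sigma)$, $\omega=n\sigma$ and $\gamma=2\kappa/\sigma^2$. Note that $r\le Cn^{-3/4}$, $\omega\le\bar\sigma n$, and $\rho$ is bounded. Appendices A and B assume the hypotheses of Theorem 1.

### Appendix A: Information about one location

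Let $K=K_{\alpha_0}$, $\Sigma=K+\sigma^2I$, and

$$M_i=\Sigma^{-1/2}\frac{\partial K}{\partial Z_i}\Sigma^{-1/2},\qquad \iota_i=\tfrac12\|M_i\|_F^2.$$

Thus $\iota_i$ is the Fisher information about $Z_i$ in $\mathrm N(0,\Sigma)$. For a locally finite measure $\mu$ on $[0,\infty)$, define

$$\mathcal A(\mu)=\inf\Big\{\int_0^\infty h'^2\,dt+\int h^2\,d\mu:\ h(0)=1\Big\}.$$

This functional is classical in the theory of Krein strings (Kasahara, 1975). Direct minimization gives $\mathcal A(\nu\,\mathrm{Leb})=\sqrt\nu$ and $\mathcal A(\delta_t)=1/(1+t)$. If $\mu$ has mass $\tau$ at each of $t_1,t_1+t_2,\dots$, minimizing over one gap at a time gives (3.2). The choice $h(t)=(1-t/y)_+$ gives

$$\mathcal A(\mu)\le y^{-1}+\mu[0,y).\tag{A.1}$$

The functional $\mathcal A$ is continuous under vague convergence. For upper semicontinuity, restrict $h$ to take values in $[0,1]$. A linear cutoff on $[R,2R]$ increases $\|h'\|_2$ by at most $R^{-1/2}$, so compactly supported $h$ suffice. For lower semicontinuity, near-minimizers have bounded $\|h'\|_2$. A subsequence therefore converges locally uniformly, with weakly convergent derivatives, and both integrals are lower semicontinuous along it.

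Set

$$A_i=\mathcal A\Big(\kappa^2\mathrm{Leb}+\gamma\sum_{Z_j<Z_i}\delta_{Z_i-Z_j}\Big),\qquad B_i=\mathcal A\Big(\kappa^2\mathrm{Leb}+\gamma\sum_{Z_j>Z_i}\delta_{Z_j-Z_i}\Big).$$

**Lemma 1.** *We have $0\le\gamma H_\gamma(A_i,B_i)-\iota_i\le\kappa^2\sigma^{-2}$.*

*Proof.* Let $\hat f(z)$ and $v(z)$ be the mean and variance of $f(z)$ given $(Y_j)_{j\ne i}$. The law of these responses does not involve $Z_i$. Hence

$$\iota_i=\frac{E\hat f'(Z_i)^2}{v(Z_i)+\sigma^2}+\frac{v'(Z_i)^2}{2(v(Z_i)+\sigma^2)^2}.$$

The conditional covariance of $f$ is the reproducing kernel of the squared norm

$$\frac1{2\kappa}\Big\{\int_{\mathbb R}(h'^2+\kappa^2h^2)+\gamma\sum_{j\ne i}h(Z_j)^2\Big\}.$$

Let $\phi$ and $\psi$ solve $h''=\kappa^2h+\gamma\sum_{j\ne i}h\,\delta_{Z_j}$, vanish at $-\infty$ and $+\infty$ respectively, and equal one at $Z_i$. They are the minimizers defining $A_i$ and $B_i$. Integration by parts gives $\phi'(Z_i)=A_i$ and $\psi'(Z_i)=-B_i$.

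For $z\le z'$, the reproducing kernel is thus $2\kappa\phi(z)\psi(z')/(A_i+B_i)$. Subtracting it from $e^{-\kappa(z'-z)}$ gives $E\hat f(z)\hat f(z')$. Differentiating at $Z_i$, we obtain

$$v=\frac{2\kappa}{A_i+B_i},\qquad v'=v(A_i-B_i),\qquad E\hat f'^2=vA_iB_i-\kappa^2.$$

Since $v/(v+\sigma^2)=\gamma/(\gamma+A_i+B_i)$, it follows that $\iota_i=\gamma H_\gamma(A_i,B_i)-\kappa^2/(v+\sigma^2)$. ∎

**Lemma 2.** *For bounded measurable $\varphi$, $\ r^2\sum_i\varphi(Z_i)\iota_i\to E[\varphi(Z)j_\lambda(\rho(Z))]$ in probability, and the limit is finite.*

*Proof.* Since $nr^2\sigma^{-2}\to0$, we may replace $\iota_i$ by $\gamma H_\gamma(A_i,B_i)$.

*Case $\lambda>0$.* Put $\ell=(\gamma n)^{-1/2}\to0$ and $\tau_n=\gamma\ell$. Then $\tau_n\to\tau=\sqrt{2\kappa/\lambda}\in[0,\infty)$ and $n\ell=1/\tau_n$. By homogeneity,

$$nr^2\gamma H_\gamma(A_i,B_i)=(2\kappa)^{3/2}\Big(1+\frac1{n\sigma^2}\Big)^{1/2}H_{\tau_n}(\ell A_i,\ell B_i).$$

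By a change of scale,

$$\ell A_i=\mathcal A\Big(\kappa^2\ell^2\mathrm{Leb}+\tau_n\sum_{Z_j<Z_i}\delta_{(Z_i-Z_j)/\ell}\Big).$$

Condition on $Z_1,Z_2$, which are almost surely distinct Lebesgue points of $\rho$ with $\rho>0$. The four measures defining $\ell A_1,\ell B_1,\ell A_2,\ell B_2$ converge jointly in law to independent limits. If $\tau>0$, each limit is $\tau$ times a Poisson process of rate $\rho(Z_i)/\tau$. If $\tau=0$, it is $\rho(Z_i)\mathrm{Leb}$, and $H_0(\sqrt\rho,\sqrt\rho)=\sqrt\rho/2$.

We have $H_\tau(a,b)\le a+\tau/2$, and (A.1) with $y=1$ shows that $\ell A_i$ has bounded fourth moments. Continuity of $\mathcal A$ therefore shows that the mean of one summand converges and the covariance of two summands vanishes. Exchangeability and Chebyshev's inequality finish this case.

*Case $\lambda=0$.* Now $n\ll\gamma\ll n^2$ and $r^2\sim2\kappa/(\gamma n^2)$. Write $\tilde A=\gamma A/(\gamma+A)$ and $x=\gamma/(\gamma+A+B)$. Then

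$$\gamma H_\gamma(A,B)=x(1-x)AB+\tfrac12x^2(A^2+B^2),\qquad 0\le\tilde A^2-x^2A^2\le2AB.$$

Consequently $|\gamma H_\gamma(A,B)-\tfrac12\tilde A^2-\tfrac12\tilde B^2|\le2AB$.

Let $s_i$ be the distance from $Z_i$ to its left neighbor, or infinity if there is none. Taking $y=\min\{n^{-1},\max(s_1,\gamma^{-1})\}$ in (A.1) gives

$$A_1\le n+\kappa^2+2\sum_{j:\,0<Z_1-Z_j\le1/n}\min\{\gamma,(Z_1-Z_j)^{-1}\}.$$

The same holds for $B_1$, and no $j$ contributes to both sums. Hence $E[A_1B_1]\le Cn^2(1+\log(\gamma/n))^2=o(n\gamma)$, so $r^2\sum A_iB_i$ is negligible.

It remains to evaluate $\sum\varphi(Z_i)\tilde A_i^2$. Fix $T,\varepsilon>0$. By (A.1), $\tilde A_i\le C+1/s_i$. The terms with $s_i>T/\gamma$ therefore have total expected size at most $C(n+n^2\gamma/T)$.

Next consider pairs within distance $T/\gamma$ that have a third point within $\varepsilon/n$. Their expected number is at most $C\varepsilon Tn^2/\gamma$, and each contributes at most $C\gamma^2$.

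For all other $i$ with $s_i\le T/\gamma$, rescale distances by $\gamma$. Since $\varepsilon\gamma/n\to\infty$, continuity of $\mathcal A$ gives $A_i/\gamma=(1+\gamma s_i)^{-1}+o(1)$ uniformly. Thus $\tilde A_i/\gamma=(2+\gamma s_i)^{-1}+o(1)$.

Up to an error of mean size $Cn^2\gamma(T^{-1}+\varepsilon T+o(1))$, the sum is therefore

$$\gamma^2\sum_{i\ne j}\frac{\varphi(Z_i)\,\mathbb I\{0<Z_i-Z_j\le T/\gamma\}}{(2+\gamma(Z_i-Z_j))^2}.$$

By $L^1$-continuity of translations, its mean is $n^2\gamma\{E[\varphi(Z)\rho(Z)]\int_0^T(2+t)^{-2}dt+o(1)\}$. Its variance is $O(\gamma^4(n^2/\gamma+n^3/\gamma^2))=o(n^4\gamma^2)$.

Letting $\varepsilon\to0$ and then $T\to\infty$ gives $(n^2\gamma)^{-1}\sum\varphi(Z_i)\tilde A_i^2\to\frac12E[\varphi(Z)\rho(Z)]$. The same holds for $\tilde B_i$, which proves the claim. ∎

Given $Z$, the vector $W$ has a density, so $V(Z)$ is almost surely positive definite. Since $j_\lambda>0$, the matrix $\mathcal I$ is positive definite.

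### Appendix B: Expansion of the covariance matrix

Define

$$G(u)=\Sigma^{-1/2}(K_{\alpha(ru)}-K)\Sigma^{-1/2},\qquad \dot G_k=r\sum_iW_{ik}M_i,\qquad \dot G(u)=\sum_ku_k\dot G_k.$$

With $\zeta=\Sigma^{-1/2}\mathbf Y$, let $S_n$ have coordinates $\frac12(\zeta^{\mathrm T}\dot G_k\zeta-\operatorname{tr}\dot G_k)$.

**Lemma 3.**

*(a) $\frac12\operatorname{tr}(\dot G_k\dot G_l)\to\mathcal I_{kl}$ in probability, and $\|\dot G_k\|_{\rm op}=O_P(\omega^{-1/24})$.*

*(b) $\sup_{0<|u|\le\omega^{1/30}}\|G(u)-\dot G(u)\|_F/|u|=O_P(\omega^{-1/10})$.*

*(c) Part 2 of Theorem 1 holds.*

*Proof.* Let $\xi_i=W_i-m(Z_i)$ and $N_k=r\sum_i\xi_{ik}M_i$.

*Step 1: removing $m$.* The squared norm reproduced by the OU kernel is $(2\kappa)^{-1}\int(h'^2+\kappa^2h^2)$. By (A2), composition with $z\mapsto z+tm_k(z)$ changes this by a factor $1+O(t)$, uniformly in $h$. For a vector $x$, the form $x^{\mathrm T}Kx$ is the squared dual norm of $h\mapsto\sum x_ih(Z_i)$. So it also changes by a factor $1+O(t)$ when each $Z_i$ moves to $Z_i+tm_k(Z_i)$. Differentiating at $t=0$ gives

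$$-CK\preceq\sum_im_k(Z_i)\frac{\partial K}{\partial Z_i}\preceq CK.$$

It follows that

$$\|\dot G_k-N_k\|_F\le Cr\sqrt n\le Cn^{-1/4}.\tag{B.1}$$

*Step 2: an operator bound.* Let $J_{ij}=-\kappa\operatorname{sgn}(Z_i-Z_j)K_{ij}$ and $\Lambda=\|J\Sigma^{-1/2}\|_{\rm op}^2$. Let $e_i$ be the coordinate vectors. Then $M_i=a_ib_i^{\mathrm T}+b_ia_i^{\mathrm T}$, where $a_i=\Sigma^{-1/2}e_i$ and $b_i=\Sigma^{-1/2}J^{\mathrm T}e_i$.

We have $\sum a_ia_i^{\mathrm T}\preceq\sigma^{-2}I$ and $\sum b_ib_i^{\mathrm T}\preceq\Lambda I$. In particular $|a_i|^2\le\sigma^{-2}$ and $|b_i|^2\le\Lambda$. Hence $\|\sum M_i^2\|_{\rm op}\le4\sigma^{-2}\Lambda$.

To bound $\Lambda$, let $h=\sum_jx_je^{-\kappa|\cdot-Z_j|}$. Then $(Jx)_i$ is the average of the two one-sided derivatives of $h$ at $Z_i$. Also,

$$\int(h'^2+\kappa^2h^2)=2\kappa x^{\mathrm T}Kx,\qquad h''=\kappa^2h-2\kappa\sum_jx_j\delta_{Z_j}.$$

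Partition the line into cells of length $n^{-4/3}$. With probability $1-O(n^{-1/3})$, no cell contains five of the $Z_i$. On any cell $\mathcal C$,

$$\sup_{\mathcal C}|h'|\le n^{4/3}\int_{\mathcal C}|h'|+\kappa^2\int_{\mathcal C}|h|+2\kappa\sum_{Z_j\in\mathcal C}|x_j|.$$

Squaring and summing gives $|Jx|^2\le C(n^{4/3}x^{\mathrm T}Kx+|x|^2)$. On this event, $\Lambda\le C(n^{4/3}+\sigma^{-2})$ and

$$r^2\Big\|\sum M_i^2\Big\|_{\rm op}\le Cn^{-2}(1+n\sigma^2)^{1/2}(n^{4/3}+\sigma^{-2})\le C\omega^{-1/6}.$$

Lemma 2 gives $r^2\sum\operatorname{tr}M_i^2=O_P(1)$. Therefore

$$\Xi:=r^4\sum_{i,j}\|M_iM_j\|_F^2=r^4\operatorname{tr}\Big\{\Big(\sum M_i^2\Big)^2\Big\}=O_P(\omega^{-1/6}).\tag{B.2}$$

*Step 3: proof of (a).* Given $\mathbf Z=(Z_i)$, the $\xi_i$ are independent, centered and bounded. Since $M_i$ is symmetric of rank at most two,

$$(\operatorname{tr}M_iM_j)^2\le2\|M_iM_j\|_F^2,\qquad |\operatorname{tr}(M_iM_jM_iM_j)|\le\operatorname{tr}(M_i^2M_j^2)=\|M_iM_j\|_F^2.$$

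Expanding the products gives $E[\operatorname{tr}N_k^4\mid\mathbf Z]\le C\Xi$ and $\operatorname{Var}(\operatorname{tr}N_kN_l\mid\mathbf Z)\le C\Xi$. Moreover,

$$E[\tfrac12\operatorname{tr}N_kN_l\mid\mathbf Z]=r^2\sum_iV_{kl}(Z_i)\iota_i.$$

Lemma 2, (B.1) and (B.2) now give (a).

*Step 4: proof of (b).* Put $\theta=ru$. The matrix $K_{\alpha(\theta)}-K-\sum_l\theta^{\mathrm T}W_l\,\partial K/\partial Z_l$ has zero diagonal. Its other entries are bounded by

$$C|\theta|^2+C|\theta|\,\mathbb I\{|Z_i-Z_j|\le C|\theta|\}.$$

The number of pairs within $Cr\omega^{1/30}$ of each other is $O_P(n^2r\omega^{1/30})$. The square of the supremum in (b) is therefore $O_P(\sigma^{-4}n^2r^3\omega^{1/30})$. Since $\sigma^{-4}n^2r^3=(1+n\sigma^2)^{3/4}/\omega\le C\omega^{-1/4}$, claim (b) follows.

*Step 5: proof of (c).* Let $T_i=\frac12(\zeta^{\mathrm T}M_i\zeta-\operatorname{tr}M_i)$. By (B.1), $S_n=r\sum\xi_iT_i+o_P(1)$. Given $\mathbf Z$, the vector $\zeta$ is standard normal, so $E[T_i^2\mid\mathbf Z]=\iota_i$. The cumulant formula for Gaussian quadratic forms gives

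$$\operatorname{Cov}(T_i^2,T_j^2\mid\mathbf Z)=\tfrac12(\operatorname{tr}M_iM_j)^2+2\operatorname{tr}(M_i^2M_j^2)+\operatorname{tr}(M_iM_jM_iM_j).$$

This is at most $4\|M_iM_j\|_F^2$ in absolute value. Also $E[T_i^4\mid\mathbf Z]\le C\|M_i^2\|_F^2$. By (B.2) and Lemma 2, in probability,

$$r^2\sum V(Z_i)T_i^2\to\mathcal I,\qquad r^4\sum T_i^4\to0.$$

Now condition on $f$, $\mathbf Z$ and the errors. The $T_i$ become constants, while the $\xi_i$ remain independent with covariances $V(Z_i)$. Lyapunov's theorem gives the conditional normal limit. Averaging over $\mathbf Z$ and the errors proves (c). ∎

### Appendix C: Tests

Here $\sigma_n\in[0,\bar\sigma]$ is arbitrary and $r_n=r(n,\sigma_n\vee n^{-1})\ge n^{-2}$. Let

$$\mathcal R_{n,M}=\{(\alpha,\kappa'):|\theta|>Mr_n\ \text{ or }\ \kappa'\ne\kappa\}.$$

**Lemma 4.** *For every $\varepsilon>0$ there are $M$ and randomized tests $\phi_n$ such that*

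$$\limsup_n E\phi_n\le\varepsilon,\qquad \limsup_n r_n^{-d}\int_{\mathcal R_{n,M}}E_{\alpha,\kappa'}(1-\phi_n)\,d\Pi\le\varepsilon.$$

*Proof.* By adding noise we may assume $\sigma\ge1/n$. Put $\beta=1/(2p+2)$. We construct several tests and reject if any of them does. The main device is to test a distant alternative in a degraded experiment, in which it is a local alternative.

*Step 1: a local test.* Call a design $k_0$-good for $(n,\sigma)$ if, for all $|u|\le\omega^{1/30}$,

$$k_0^{-1}|u|^2\le\|\dot G(u)\|_F^2\le k_0|u|^2,\qquad \|G(u)-\dot G(u)\|_F\le\tfrac12\|\dot G(u)\|_F,\qquad \|G(u)\|_{\rm op}\le1.$$

There is a $k_0$ such that the design is $k_0$-good with probability at least $1/2$ whenever $n\sigma\ge k_0$ and $\sigma\le\bar\sigma$. Otherwise, choose counterexamples with $k_0\to\infty$ and pass to a subsequence on which $n\sigma^2$ converges in $[0,\infty]$. This contradicts Lemma 3.

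Fix a good design. Under $\alpha_0$, we have $E|S_n|^2\le C$. Under $\alpha(ru)$, we have $\zeta\sim\mathrm N(0,I+G(u))$. The Gaussian quadratic form $u^{\mathrm T}S_n/|u|$ then has mean

$$\frac{\operatorname{tr}(\dot G(u)G(u))}{2|u|}\ge\frac{|u|}{4k_0}.$$

Its variance is bounded, so its tails are uniformly exponential. The test $|S_n|>R/(8k_0)$ thus has level at most $CR^{-2}$. Its type II error is at most $Ce^{-cR}$ for $R\le|u|\le\omega^{1/30}$.

*Step 2: the range $Mr_n<|\theta|\le n^{-\beta}$, with $\kappa'=\kappa$.* Let $M=2^{j_0}$ with $j_0$ large, and let $\beta'=\beta/100$. Consider a shell $2^jr_n\le|\theta|<2^{j+1}r_n$, where $j\ge j_0$ and $2^jr_n\le n^{-\beta}$. Note that $2^j\le n^2$.

Start from $(n',\sigma')=(\lfloor n/j\rfloor,\sigma)$. First raise $\sigma'$ continuously to $\bar\sigma$, and then lower $n'$ one unit at a time. The quantity $r'=r(n',\sigma')$ starts below $2jr_n$, increases, and never jumps by more than a factor of two. Stop when $r'\ge2^{(1-\beta')j}r_n$. On the shell we then have

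$$2^{\beta'j-1}\le|\theta|/r'\le2^{\beta'j+1}.$$

If we stop in the first stage, the bounds $r'\le2j(\sigma'/\sigma)^{3/2}r_n$ and $n\sigma\ge1$ give $n'\sigma'\ge c2^{j/2}$. If we stop in the second, the bounds $(n')^{-3/4}\le r'\le2n^{-\beta}$ give $n'\sigma'\ge cn^\beta\ge c2^{\beta j/2}$. For large $j_0$, both cases give $n'\sigma'\ge k_0$ and $(n'\sigma')^{1/30}\ge2^{\beta'j+1}$.

Take $j$ disjoint blocks of $n'$ observations, and add noise to reach level $\sigma'$. Apply Step 1 with $R=2^{\beta'j-1}$ to the first block whose design is good. Reject if there is no such block. The selection uses only the covariates, which are independent across blocks. The level is therefore at most $2^{-j}+C2^{-2\beta'j}$, and the type II error on the shell is at most $C\exp(-c2^{\beta'j})$.

The shell has prior mass at most $C2^{jd}r_n^d$. Summing over $j\ge j_0$ gives both bounds for this range when $j_0$ is large.

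*Step 3: the range $|\theta|>n^{-\beta}$.* Let $x_0$ be the center of the ball in (A1). For $x$ near $x_0$, let $\bar Y(x)$ average the responses with $|X_i-x|\le n^{-2\beta}$. We use $O(n^{\beta/2})$ such points $x$ below. With probability tending to one, each average contains at least $cn^{2\beta}$ responses, and we reject if this fails.

Given such a design, $\bar Y(x)-f(\alpha^{\mathrm T}x)$ is centered Gaussian with variance at most $Cn^{-2\beta}$, under every $(\alpha,\kappa')$. So, outside an event of probability $C\exp(-cn^{\beta/2})$, all these differences are at most $\frac12n^{-3\beta/4}$ in absolute value.

Fix an integer $Q>8d/\beta$ and a small $t>0$. Let $x_{k,l}=x_0+ktU_l$ for $0\le k\le Q$, where $U_l$ is the $l$th column of $U$. Reject if some $|\bar Y(x_{k,l})-\bar Y(x_0)|$ exceeds $n^{-3\beta/4}$. Under $\alpha_0$ all these points have the same projection, so the level tends to zero.

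If $|\theta|>n^{-\beta}$, choose $l$ with $|\theta_l|\ge n^{-\beta}/\sqrt d$. Outside the exceptional event, acceptance forces $Q$ successive increments of $f$, over steps $t\theta_l$, to be at most $4n^{-3\beta/4}$ in absolute value. Each increment has conditional variance at least $cn^{-\beta}$ given the previous values. The type II error is therefore $O(n^{-Q\beta/4})=o(r_n^d)$.

*Step 4: the range $|\theta|\le n^{-\beta}$, with $\kappa'\ne\kappa$.* Let $N=\lfloor n^{\beta/2}\rfloor$ and $x_k=x_0+(kt/N)\alpha_0$ for $0\le k\le N$. Under $(\alpha,\kappa')$, the $N$ innovations of $f(\alpha^{\mathrm T}x_k)$ are independent $\mathrm N(0,(2\kappa't+o(1))/N)$ variables. Outside the exceptional event, they differ from the increments of $\bar Y(x_k)$ by a vector of norm at most

$$CN^{-1/2}\max_k|f(\alpha^{\mathrm T}x_k)|+N^{1/2}n^{-3\beta/4}.$$

The sum of squared increments of $\bar Y(x_k)$ is therefore within any fixed distance of $2\kappa't$, outside probability $Ce^{-cN}$. This also holds for $\kappa'=\kappa$. Reject unless $2\kappa t$ is the nearest of the finitely many values $2\kappa't$. The level tends to zero and the type II error is $o(r_n^d)$. ∎

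### Appendix D: Proofs of the theorems and corollaries

Let $L_n(u)=dP_{\alpha(r_nu)}/dP$. For Theorem 2 we use the scale $n^{-2}$ in place of $r_n$, which has the same order.

Let $\Pi_n^*$ be the prior multiplied by the likelihood ratio and by a constant of order $r_n^{-d}$. By (A3), the constant can be chosen so that $\Pi_n^*$ has density $(1+o(1))L_n(u)$ in $u$, uniformly on $\{\kappa'=\kappa,\ |u|\le M\}$. The posterior is $\Pi_n^*$ normalized. Lemma 4, Fubini's theorem and Markov's inequality give

$$\lim_{M\to\infty}\limsup_nP\{\Pi_n^*(\mathcal R_{n,M})>\varepsilon\}=0\quad\text{for all }\varepsilon>0.\tag{D.1}$$

We also use a truncation argument, in the spirit of Cremers and Kadelka (1986). Suppose each $L_n(u)$ converges in law to a variable with mean one. Since $E(L_n(u)-R)_+=1-E[L_n(u)\wedge R]$, dominated convergence gives

$$\lim_{R\to\infty}\limsup_nE\int_{|u|\le M}(L_n(u)-R)_+\,du=0.\tag{D.2}$$

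**Proof of Theorem 1.** Part 2 is Lemma 3(c). For fixed $u$, Lemma 3 gives $\|G(u)\|_{\rm op}=o_P(1)$ and $\|G(u)\|_F=O_P(1)$. Writing $G=G(u)$ and expanding in its eigenvalues,

$$\begin{aligned}\log L_n(u)&=\tfrac12\zeta^{\mathrm T}\{I-(I+G)^{-1}\}\zeta-\tfrac12\log\det(I+G)\\&=\tfrac12(\zeta^{\mathrm T}G\zeta-\operatorname{tr}G)-\tfrac14\|G\|_F^2+o_P(1).\end{aligned}$$

Lemma 3(a) and (b) turn this into part 1.

Put $\tilde L_n(u)=\exp(u^{\mathrm T}S_n-\frac12u^{\mathrm T}\mathcal Iu)$. By bounded convergence, $E\int_{|u|\le M}|L_n\wedge R-\tilde L_n\wedge R|\to0$. With (D.2) and tightness of $S_n$, this gives $\int_{|u|\le M}|L_n-\tilde L_n|\to0$ in probability.

The integral of $\tilde L_n$ is bounded below, and its tails are negligible in probability as $M\to\infty$. Combining this with (D.1) and normalizing proves part 3. ∎

**Proof of Theorem 2.**

*Step 1: the limit.* Fix $M$. For $|u|\le M$ and large $s_k$, the logarithm of the $k$th factor in (3.3) is

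$$\frac{\kappa(\eta_k^2-1)\,u^{\mathrm T}w_k}{2v_k(0)}+O\big((1+\eta_k^2)s_k^{-2}\big).$$

Almost surely $\sum s_k^{-2}<\infty$. The linear terms then form a convergent series of independent centered variables, and the remainders are uniformly summable. So $L$ is continuous, with $L(0)=1$. Kakutani's theorem on product measures, applied given the Poisson process, yields $EL(u)=1$.

*Step 2: spacings.* Relabel the observations so that $Z_1<\dots<Z_n$. Put $s_{n,i}=Z_i-Z_{i-1}$ and $w_{n,i}=W_i-W_{i-1}$ for $i\ge2$, and $s_{n,1}=1$. We need three facts.

First, $\{(n^2s_{n,i},w_{n,i})\}_{i\ge2}$ converges to the Poisson process in (3.3). This is the usual Poisson limit for close pairs (Silverman and Brown, 1978). Indeed, the expected number of triples within distance $Tn^{-2}$ is $O(1/n)$, so close pairs are adjacent and disjoint with probability tending to one. The factorial moments of the process of close pairs converge by continuity of $q$.

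Second, bounding the sum over adjacent pairs by the sum over all pairs gives

$$E\sum_i(n^2s_{n,i})^{-2}\,\mathbb I\{n^2s_{n,i}>T\}\le C/T+n^{-4}.\tag{D.3}$$

Third,

$$\sum_{1\le|i-j|\le2}(s_{n,i}s_{n,j})^{-1}=O_P(n^{7/2}).\tag{D.4}$$

To see this, note that $s_{n,i}$ is at least a constant times a uniform spacing, since $\rho$ is bounded. Uniform spacings can be written as $E_i/\sum_{k\le n+1}E_k$ with independent standard exponentials $E_k$. Now use $E(E_iE_j)^{-2/3}<\infty$ for $i\ne j$, and subadditivity of $x^{2/3}$.

*Step 3: reduction to independent observations.* Let $\Delta_1=Y_1$ and $\Delta_i=Y_i-e^{-\kappa s_{n,i}}Y_{i-1}$. Given the design, this is a bijection that does not depend on $u$. Fix $u$, possibly zero, and put $t_i=\alpha(u/n^2)^{\mathrm T}X_i$, so that $|t_i-Z_i|\le Cn^{-2}$. Let $v_{n,i}(u)$ be the variance of $\Delta_i$ under this index, given the design.

If $u=0$ and $\sigma=0$, the $\Delta_i$ are independent, with variances $1-e^{-2\kappa s_{n,i}}$ for $i\ge2$. The kernel is Lipschitz and $\sigma^2\le Cn^{-2}$. In general, each entry of the covariance matrix of $\Delta$ thus differs from this diagonal case by at most $Cn^{-2}$. Direct calculation gives, uniformly for $n^2s_{n,i}\le T$,

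$$n^2v_{n,i}(u)=2\kappa|n^2s_{n,i}+u^{\mathrm T}w_{n,i}|+2\varsigma^2+o(1).\tag{D.5}$$

The Poisson limit has no point on $s=0$ or on $s+u^{\mathrm T}w=0$. Hence $n^2\min_is_{n,i}$ and $\min_iv_{n,i}(u)/s_{n,i}$ are bounded away from zero in probability.

With probability tending to one, no three of the $Z_i$ lie within $2Cn^{-2}$. Then, for $2\le j\le i-3$, both $t_j$ and $t_{j-1}$ precede $t_{i-1}$ and $t_i$, so

$$\operatorname{Cov}(\Delta_i,\Delta_j)=\big(e^{-\kappa(t_i-t_{i-1})}-e^{-\kappa s_{n,i}}\big)\,e^{-\kappa t_{i-1}}\big(e^{\kappa t_j}-e^{-\kappa s_{n,j}}e^{\kappa t_{j-1}}\big).$$

This is at most $Cn^{-2}(s_{n,j}+n^{-2})$ in absolute value, and the same bound holds for $j=1$. The correlation matrix $\mathcal C_u$ of $\Delta$ therefore satisfies

$$\|\mathcal C_u-I\|_F^2\le O_P(n^{-4})\Big\{\sum_{1\le|i-j|\le2}\frac1{s_{n,i}s_{n,j}}+\sum_{i,j}\frac{s_{n,j}}{s_{n,i}}\Big\}=O_P(n^{-1/2}).$$

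Here we used (D.4), $\sum_js_{n,j}\le C$ and $\sum_i1/s_{n,i}=O_P(n^3)$.

Let $Q_u$ be the law with the same design distribution under which the $\Delta_i$ are independent $\mathrm N(0,v_{n,i}(u))$ variables. The last display shows that $\|P_{\alpha(u/n^2)}-Q_u\|_{\rm TV}\to0$. Using this at $u$ and at $0$ gives $L_n(u)-dQ_u/dQ_0\to0$ in probability, under both $Q_0$ and $P$.

*Step 4: convergence.* Under $Q_0$, the variables $\eta_{n,i}=\Delta_i/v_{n,i}(0)^{1/2}$ are independent standard normals, independent of the design. With $x_i=1-v_{n,i}(0)/v_{n,i}(u)$,

$$\log\frac{dQ_u}{dQ_0}=\frac12\sum_i\{\log(1-x_i)+x_i\eta_{n,i}^2\}.$$

For $n^2s_{n,i}>T$ and large $T$, we have $|x_i|\le C/(n^2s_{n,i})$. Such a term has conditional mean and variance $O(x_i^2)$. By (D.3), the sum of these terms is negligible as $n\to\infty$ and then $T\to\infty$.

By (D.5) and Step 2, the remaining terms converge to the corresponding terms of $\log L(u)$, jointly for finitely many $u$. So the finite-dimensional distributions of $L_n$ converge to those of $L$. Since $EL(u)=1$, Le Cam's first lemma gives contiguity.

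By Fubini's theorem and bounded convergence, all mixed moments of the bounded variables $\int_{|u|\le M}\psi_l\,(L_n\wedge R)$ converge to their counterparts for $L$. Equation (D.2) removes the truncation at $R$. Applying the result to annuli and using (D.1) shows that $\int L<\infty$ almost surely. It also lets us send $M\to\infty$. Including the constant function among the $\psi_l$ and taking ratios completes the proof. ∎

**Proof of Corollary 1.** Consider two functions of $f$. One is the conditional expectation of the distance in part 3 of Theorem 1. The other is the bounded Lipschitz distance between the conditional law of $S_n$ and $\mathrm N(0,\mathcal I)$. Both tend to zero in probability.

Let $\mathcal F_n$ be the set where both are at most $\varepsilon_n$, with $\varepsilon_n\to0$ slowly enough. Along any sequence of links in $\mathcal F_n$, part 3 holds and $S_n\Rightarrow\mathrm N(0,\mathcal I)$. For bounded $u=\theta/r_n$, we have $e^{\mathrm T}(\alpha-\alpha_0)/r_n=e^{\mathrm T}Uu+o(1)$. Posterior quantiles of this quantity therefore differ by $o_P(1)$ from those of $\mathrm N(e^{\mathrm T}U\mathcal I^{-1}S_n,\ e^{\mathrm T}U\mathcal I^{-1}U^{\mathrm T}e)$. Both claims follow. ∎

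**Proof of Corollary 2.** Averaged over the data, a posterior draw has the same law as the generating parameters. By invariance, both $(\mathbf X,\kappa,\mathbf f,\alpha)$ and $(\mathbf X,\kappa,\mathbf f,\alpha')$ have this law.

Let $\alpha''$ be a fresh draw from the full conditional given $(\mathbf X,\kappa,\mathbf f)$. Each of $(\alpha,\alpha'')$ and $(\alpha',\alpha'')$ is distributed as the true index and a posterior draw in the noiseless model with known $\kappa$. Apply Theorem 2 with a one-point grid, and integrate over the true index and $\kappa$ by dominated convergence. Both pairs are then at distance $O_P(n^{-2})$, and the triangle inequality finishes the proof. ∎
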